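\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Mat}{\mathbb R^{d\times N}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\LN}{\mathcal L^N}
\newcommand{\HN}{\mathcal H^{N-1}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\Gr}{G^{\mathrm{res}}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Optimal design of fractured media]{Optimal Design of Fractured Media: Linear Growth, Diffuse Cracks, and the Full Relaxed Energy}
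\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal design of a fractured medium with finitely or countably many components and prescribed macroscopic strain, in the setting of structured deformations. Matias, Morandotti, and Zappale represented the relaxed energy for two components, bulk growth $p>1$, and $SBV$ deformations. We obtain an integral representation for every $p\ge1$, for all $BV$ deformations and, if $p=1$, for measure-valued strains. For $p=1$ the known formula fails: in spite of the perimeter penalization, vanishing inclusions can carry a finite part of the strain, and the bulk density is an infimal convolution involving all the components. When the energy of the interfaces is comparable to a concave function of their opening, we determine the relaxed energy on the whole of $L^1$. An example shows that this last assumption cannot be dropped.
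\end{abstract}

\maketitle

\section{Introduction}

Optimal design problems for mixtures, as studied by Kohn and Strang \cite{KS}, usually have no solution, because finer and finer mixtures lower the energy. A standard remedy is to charge the area of the interfaces between the components \cite{AB}. Matias, Morandotti, and Zappale \cite{MMZ} combined this penalization with the structured deformations of Del Piero and Owen \cite{DO}, in order to model composites and polycrystals whose components slip and crack at a microscopic scale.

In the variational theory of Choksi and Fonseca \cite{CF}, a structured deformation of $\Omega\subset\R^N$ is a pair $(u,G)$. Its energy is the least limiting energy of sequences $u_n\in SBV(\Omega;\R^d)$ with $u_n\to u$ and $\nabla u_n\rightharpoonup G$; the difference $\nabla u-G$ records the microcracks. We describe the design by a map $\chi\colon\Omega\to T$, where $T$ is a finite or countable set of labels, and start from the energy
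\begin{equation}\label{F}
F(\chi,u;U):=\int_U W^{\chi}(\nabla u)\de x+\int_{U\cap S(\chi,u)}g(\chi^+,\chi^-,[u],\nu)\de\HN .
\end{equation}
The bulk densities $W^i$ have growth $p\geq1$. The density $g(i,i,\cdot,\cdot)$ accounts for cracks in component $i$. For $a\ne b$, the density $g(a,b,\cdot,\cdot)$ accounts for an interface, open or closed, and includes the perimeter penalization. We want to represent
\begin{equation}\label{relax}
\begin{split}
\cF(\chi,u,G):=\inf\Big\{&\liminf_{n\to\infty}F(\chi_n,u_n;\Omega):\ \chi_n\in BV(\Omega;T),\\
&u_n\in SBV(\Omega;\R^d),\ (\chi_n,u_n,\nabla u_n)\to(\chi,u,G)\Big\}.
\end{split}
\end{equation}
Here $\LN(\{\chi_n\ne\chi\})\to0$ and $u_n\to u$ in $L^1$, while the gradients converge weakly in $L^p$ if $p>1$ and weakly$^*$ as measures if $p=1$.

For $T=\{0,1\}$, $p>1$, and $u\in SBV$, \cite[Theorem 3.3]{MMZ} writes $\cF$ as the sum of a bulk and a surface integral. The bulk density at a point of component $i$ is the Choksi--Fonseca density $H^i$ of that component alone.

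The later results closest to ours treat either one component or no structured deformation. For one component, Kr\"omer, Kru\v z\'ik, Morandotti, and Zappale \cite{KKMZ} allow $p=1$, $u\in BV$, and a measure $G$, with surface densities comparable to $|[u]|$. Donati and Friedrich \cite{DF} work in the space $GBV_\star$ with surface densities comparable to $\min\{|[u]|,1\}$; their cell formulas in terms of the initial energy require $p>1$. Other extensions of \cite{CF} can be found in \cite{BMZ2,DZ,FMZ}. Optimal design with linear growth and perimeter penalization, without the field $G$, is studied in \cite{CZ,BMZ1}; there too the bulk density is obtained by relaxing each component separately.

Our main result, Theorem \ref{main}, contains the representation of \cite{MMZ} and improves it in three ways.

First, it covers $p=1$, where the bulk density is no longer $H^i$ but
\[
H(i,A,B)=\inf_{B'}\big\{H^i(A,B-B')+K(B')\big\}.
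\]
The function $K$ is the cost of storing strain in inclusions of vanishing volume. It depends on all the components and interfaces, including those which are absent from the limit design. The effect is visible even when $\chi$ is constant, $u$ is affine, and $G=\nabla u$ (Example \ref{ex1}).

Second, it goes beyond $SBV$, which does not contain all the deformations of finite relaxed energy. For every $p\ge1$ we represent $\cF$ on $BV$. If the interface densities are comparable to a concave function of $|[u]|$, we find $\cF$ on all of $L^1$, together with its exact domain. Without this condition the representation may fail outside $BV$ (Example \ref{ex2}).

Third, the hypotheses are weaker. Countably many components are allowed, an extension suggested in \cite[Remark 3.1]{MMZ}. For $p>1$ the surface densities need not be continuous or subadditive. As in \cite{MMZ}, and unlike \cite{DF}, the densities do not depend on $x$, and cracks inside a component have a one-homogeneous energy.

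The lower bound uses the blow-up method of \cite{ADM,FM}, and the upper bound uses a covering argument in the spirit of \cite{BFM}. The main new step is Lemma \ref{split}. It starts from the familiar averaging over truncation levels (see \cite[Lemma 2.20]{CF}), but it keeps the part of the deformation removed by the truncation and bounds its energy from below by $K$. A related effect of concentrations, for a different class of functionals with linear growth, was found by Kr\"omer, Kru\v z\'ik, and Zappale \cite{KKZ}.

Section \ref{sec:prel} collects notation and known results. Section \ref{sec:stat} contains the hypotheses and the main theorem. The cell problems are studied in Section \ref{sec:aux}, and the theorem is proved in Section \ref{sec:proof}. Section \ref{sec:ex} gives a simpler formula for $K$ and the two examples.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
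The set $\Omega\subset\R^N$ is open and bounded, with no regularity assumed. Moreover:
\begin{itemize}
\item[-] $|E|:=\LN(E)$, $\one_E$ is the characteristic function of $E$, and $\av fE$ is the mean of $f$ over $E$;
\item[-] $Q:=(-\frac12,\frac12)^N$, $Q_\nu:=R_\nu Q$, $Q(x,r):=x+rQ$, and $Q_\nu(x,r):=x+rQ_\nu$, where $\nu\mapsto R_\nu\in O(N)$ is a Borel map with $R_\nu e_N=\nu$ and $Q_{-\nu}=Q_\nu$;
\item[-] a \emph{cube} is an open cube of any size and orientation; values on its boundary are inner traces, and boundary integrals are taken with respect to $\HN$;
\item[-] for a cube $P$ we set $\|w\|_P:=\int_P|w|\de x+\int_{\partial P}|w|$;
\item[-] for $a,b\in T$ we set $|a-b|:=1$ if $a\neq b$, and $|a-b|:=0$ otherwise;
\item[-] $\cM^1$ is the space of finite $\Mat$-valued Radon measures on $\Omega$, and $\cM^p:=L^p(\Omega;\Mat)\subset\cM^1$ for $p>1$;
\item[-] $c,C$ are positive constants depending only on $N$, $d$, $p$, and the constants in the hypotheses, unless otherwise stated.
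\end{itemize}

\subsection{Measure theory}
We use the following forms of the Besicovitch differentiation theorem \cite[Proposition 2.2]{ADM} and of the Morse covering theorem \cite[Theorem 1.147]{FL}.

\begin{theorem}\label{bes}
Let $\sigma\ge0$ and $\mu$ be finite Radon measures on $\Omega$, with $\mu$ possibly vector-valued.
\begin{itemize}
\item[(i)] For $\sigma$-a.e.\ $x$ and every $\nu$, setting $\xi:=\frac{d\mu}{d\sigma}(x)$, we have $|\mu-\xi\sigma|(Q_\nu(x,r))=o(\sigma(Q_\nu(x,r)))$ as $r\to0$.
\item[(ii)] If $S$ is countably $\HN$-rectifiable with normal $\nu$, then $r^{1-N}\mu(Q_{\nu(x)}(x,r))\to\frac{d\mu}{d\HN\res S}(x)$ for $\HN$-a.e.\ $x\in S$.
\item[(iii)] If $\sigma$-a.e.\ point is the centre of arbitrarily small members of a family of closed cubes, then a countable disjoint subfamily covers $\sigma$-almost all of $\Omega$.
\end{itemize}
\end{theorem}

\subsection{$BV$ functions}
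We follow \cite{AFP}. For $u\in BV(\Omega;\R^d)$ we write
\[
Du=\nabla u\,\LN+[u]\otimes\nu\,\HN\res S(u)+D^cu,\qquad [u]:=u^+-u^-.
\]
Outside $S(u)$, both $u^+$ and $u^-$ denote the approximate limit $\tilde u$. On a cube $P$ of side at most $1$, the Poincar\'e and trace inequalities give
\begin{equation}\label{poin}
\|u-\av uP\|_P\le C|Du|(P).
\end{equation}
At $|D^cu|$-a.e.\ $x$ the matrix $\frac{dD^cu}{d|D^cu|}(x)$ has rank one \cite{Al2}, and $|Du|(Q_\nu(x,r))=o(r^{N-1})$ \cite[Proposition 3.92]{AFP}.

Let $\vartheta\colon[0,+\infty)\to[0,+\infty)$ satisfy
\begin{equation}\label{theta}
\vartheta\text{ is concave and nondecreasing, and }\vartheta(t)=t\text{ for }t\le1 .
\end{equation}
Define
\[
V(u;U):=\int_U|\nabla u|\de x+|D^cu|(U)+\int_{U\cap S(u)}\vartheta(|[u]|)\de\HN,\qquad V(u):=V(u;\Omega).
\]
The functional $V$ is sequentially weakly$^*$ lower semicontinuous on $BV(\Omega)$; see \cite[Theorem 5.4]{AFP} and \cite{BBB}.

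A function $u$ belongs to $GBV_\star(\Omega;\R^d)$ \cite{DT,D} if, for each of its components $w$, the truncations $w^{(M)}:=\max\{-M,\min\{w,M\}\}$ lie in $BV(\Omega)$ and $\sup_MV(w^{(M)})<+\infty$ for the choice $\vartheta(t)=\min\{t,1\}$. We need the following facts about such functions \cite[Sections 2 and 3]{D}. The objects $\nabla u\in L^1$, $S(u)$, and $D^cu$ are well defined. The limits $u^\pm$ exist and are finite $\HN$-a.e.\ in $\Omega$. The measure $D^cu$ is finite and singular, and vanishes on sets of finite $\HN$ measure. If $\phi\in C^1_c(\R^d;\R^d)$, then $\phi(u)\in BV(\Omega;\R^d)$ and
\begin{equation}\label{chain}
\nabla(\phi(u))=\nabla\phi(u)\nabla u,\qquad \phi(u)^\pm=\phi(u^\pm),\qquad D^c(\phi(u))=\nabla\phi(\tilde u)D^cu.
\end{equation}
For $\vartheta$ as in \eqref{theta} we set
\[
GBV_\vartheta:=\{u\in L^1(\Omega;\R^d)\cap GBV_\star(\Omega;\R^d): V(u)<+\infty\}.
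\]
We fix $\phi\in C^1_c(\R^d;\R^d)$ with $\phi(s)=s$ for $|s|\le1$ and $\phi(s)=0$ for $|s|\ge2$. We put $\phi_M(s):=M\phi(s/M)$, whose Lipschitz constant does not depend on $M$.

\subsection{Partitions of finite perimeter}
We write $\chi\in BV(U;T)$ if $\chi\colon U\to T$ is measurable and the measure $|D\chi|:=\frac12\sum_{i\in T}|D\one_{\{\chi=i\}}|$ is finite. By \cite[Theorem 4.17]{AFP}, $\HN$-a.e.\ point either has density one for the set $\{\chi=i\}$ for some label $i=:\tilde\chi=:\chi^\pm$, or belongs to a rectifiable set $S(\chi)$ across which $\chi$ jumps between two labels $\chi^\pm$. Moreover, $|D\chi|=\HN\res S(\chi)$. We set
\[
S(\chi,u):=S(\chi)\cup S(u),\qquad X(U):=BV(U;T)\times SBV(U;\R^d).
\]
Let $P$ be a cube of side at most $1$, and let $\chi_P$ be a label of largest volume in $P$. Every other label fills at most half of $P$. Applying the relative isoperimetric and trace inequalities to each of them and summing, we get
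\begin{equation}\label{poinchi}
\|\chi-\chi_P\|_P\le C|D\chi|(P).
\end{equation}

\section{Statement of the problem and main results}\label{sec:stat}

Let $T$ be finite or countable, with at least two elements, and let $p\ge1$. We consider Borel functions $W^i\colon\Mat\to[0,+\infty)$, $i\in T$, and $g\colon T^2\times\R^d\times\mathbb S^{N-1}\to[0,+\infty)$ with the following properties, where the constants do not depend on the labels:
\begin{itemize}
\item[($H_1$)] $c|\xi|^p-C\le W^i(\xi)\le C(1+|\xi|^p)$ and
\[|W^i(\xi)-W^i(\xi')|\le C|\xi-\xi'|(1+|\xi|^{p-1}+|\xi'|^{p-1});\]
\item[($H_2$)] $g(a,b,\lambda,\nu)=g(b,a,-\lambda,-\nu)$;
\item[($H_3$)] $g(i,i,\cdot,\nu)$ is positively one-homogeneous and $c|\lambda|\le g(i,i,\lambda,\nu)\le C|\lambda|$;
\item[($H_4$)] $c\le g(a,b,\lambda,\nu)\le C(1+|\lambda|)$ for $a\ne b$;
\item[($H_5$)] (required only if $p=1$) $N\ge2$, $|g(a,b,\lambda,\nu)-g(a,b,\lambda',\nu)|\le C|\lambda-\lambda'|$ for all $a,b$, and $W^i(t\xi)/t$ converges as $t\to+\infty$, uniformly for $i\in T$ and $|\xi|=1$.
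\end{itemize}
To go beyond $BV$ we shall also assume that
\begin{itemize}
\item[($H_6$)] there is $\vartheta$ as in \eqref{theta} with $c\,\vartheta(|\lambda|)\le g(a,b,\lambda,\nu)\le C(1+\vartheta(|\lambda|))$ for $a\ne b$.
\end{itemize}
For instance, ($H_6$) holds if the interface densities are comparable to $1+|\lambda|^\alpha$ for some $\alpha\in[0,1]$.

Set $W^{i,\infty}(\xi):=\lim_{t\to+\infty}W^i(t\xi)/t$. If $p>1$, this is $0$ for $\xi=0$ and $+\infty$ otherwise. Let $F^\infty$ be the energy \eqref{F} with $W^{i,\infty}$ in place of $W^i$, and let $F^s$ be the surface part of \eqref{F}.

\begin{remark}\label{rem:basic}
The hypotheses give
\begin{equation}\label{basic}
\begin{gathered}
g(a,b,\lambda,\nu)\le C(|a-b|+|\lambda|),\\
\int_U|\nabla v|^p\de x+|D\zeta|(U)\le C\big(|U|+F(\zeta,v;U)\big).
\end{gathered}
\end{equation}
If $p=1$, the functions $W^{i,\infty}$ are uniformly Lipschitz, and for each $\eta>0$ there is $C_\eta$ such that
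\begin{equation}\label{rec}
W^{i,\infty}\le(1+\eta)W^i+C_\eta,\qquad W^i\le(1+\eta)W^{i,\infty}+C_\eta .
\end{equation}
By \eqref{basic}, a bound on the energy confines the gradients to a ball of $\cM^p$, on which their convergence is metrizable. A diagonal argument then shows that $\cF$ is sequentially lower semicontinuous for the convergence of triples used in \eqref{relax}.
\end{remark}

We now define the relaxed densities. The Choksi--Fonseca density of component $i$ is
\begin{equation}\label{Hi}
\begin{split}
H^i(A,B):=\inf\Big\{F(i,v;Q):\ &v\in SBV(Q;\R^d),\\ &v=Ax\text{ on }\partial Q,\ \int_Q\nabla v\de x=B\Big\}.
\end{split}
\end{equation}
An \emph{inclusion} is a pair $(\zeta,v)\in X(\R^N)$ such that, outside a bounded set, $\zeta$ is constant and $v=0$. For $p=1$ let
\begin{equation}\label{K}
K(B):=\inf\Big\{F^\infty(\zeta,v;\R^N):\ (\zeta,v)\text{ is an inclusion},\ \int_{\R^N}\nabla v\de x=B\Big\}.
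\end{equation}
The bulk and Cantor densities are
\begin{equation}\label{H}
\begin{gathered}
H(i,A,B):=\begin{cases}H^i(A,B)&\text{if }p>1,\\[1mm]
\displaystyle\inf_{B'\in\Mat}\{H^i(A,B-B')+K(B')\}&\text{if }p=1,\end{cases}\\
H^\infty(i,A,B):=\lim_{t\to+\infty}\frac{H(i,tA,tB)}t .
\end{gathered}
\end{equation}
Let $(\chi_{a,b,\nu},v_{\lambda,\nu})$ equal $(a,\lambda)$ on $\{x\cdot\nu>0\}$ and $(b,0)$ elsewhere. The interfacial density is
\begin{equation}\label{gamma}
\begin{split}
\gamma(a,b,\lambda,B,\nu):=\inf\Big\{&F^\infty(\zeta,v;Q_\nu):\ (\zeta,v)\in X(Q_\nu),\\
&(\zeta,v)=(\chi_{a,b,\nu},v_{\lambda,\nu})\text{ on }\partial Q_\nu,\ \int_{Q_\nu}\nabla v\de x=B\Big\}.
\end{split}
\end{equation}
\emph{When $p>1$, the functions $H^\infty$ and $\gamma$ are considered only at $B=0$.} The limit in \eqref{H} exists by Lemma \ref{lemH}.

Given $\chi\in BV(\Omega;T)$, $u\in GBV_\star(\Omega;\R^d)$, and $G\in\cM^p$, decompose
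\[
G=G^a\LN+G^c|D^cu|+G^j\HN\res S(\chi,u)+\Gr ,
\]
where $\Gr$ is singular with respect to $\LN$, $|D^cu|$, and $\HN\res S(\chi,u)$. For a Borel set $U\subset\Omega$ define
\begin{equation}\label{J}
\begin{split}
\cJ(\chi,u,G;U):={}&\int_UH(\chi,\nabla u,G^a)\de x+\int_UH^\infty\Big(\tilde\chi,\frac{dD^cu}{d|D^cu|},G^c\Big)\de|D^cu|\\
&+\int_{U\cap S(\chi,u)}\gamma(\chi^+,\chi^-,[u],G^j,\nu)\de\HN\\
&+\int_UK\Big(\frac{d\Gr}{d|\Gr|}\Big)\de|\Gr| .
\end{split}
\end{equation}
We omit $U$ when $U=\Omega$. If $p>1$, then $G^c=G^j=0$ and the last term is absent.

\begin{theorem}\label{main}
Let $p\ge1$ and assume $(H_1)$--$(H_5)$. Let $\chi\in BV(\Omega;T)$ and $G\in\cM^p$.
\begin{itemize}
\item[(i)] For every $u\in BV(\Omega;\R^d)$ we have $\cF(\chi,u,G)=\cJ(\chi,u,G)<+\infty$.
\item[(ii)] Assume also $(H_6)$, and let $u\in L^1(\Omega;\R^d)$. Then $\cF(\chi,u,G)$ is finite if and only if $u\in GBV_\vartheta$, and in that case it equals $\cJ(\chi,u,G)$.
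\end{itemize}
\end{theorem}

\begin{remark}
The setting of \cite{MMZ} corresponds to $p>1$, $T=\{0,1\}$, $g(i,i,\cdot,\cdot)=g_1^i$, and $g=1+g_2$ for $a\neq b$; the Lipschitz condition imposed there makes $g_2$ depend on $u^\pm$ only through $[u]$. For $p>1$ a competitor of finite energy in \eqref{gamma} has $\nabla v=0$. Hence, for $u\in SBV$, part (i) reduces to \cite[Theorem 3.3]{MMZ}.

Even at a crack inside one component, the design must be allowed to vary in \eqref{gamma}. Indeed, if $g_2=0$, a thin layer of the other component gives $\gamma(i,i,\lambda,0,\nu)\le2$ (see Lemma \ref{lemgamma}), whereas every competitor with $\zeta\equiv i$ costs at least $c|\lambda|$. So the one-component formula for $\gamma$ on $S(u)\setminus S(\chi)$ in \cite[Remark 3.4]{MMZ} needs additional assumptions. Our proofs do not rely on the results of \cite{MMZ}.
\end{remark}

\section{Auxiliary results}\label{sec:aux}

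From now on ($H_1$)--($H_5$) are in force. We begin with a variant of Alberti's construction \cite{Al1} in which the new jumps avoid the existing ones. This is why no continuity of $g$ is needed for $p>1$.

\begin{lemma}\label{alb}
Let $P$ be a cube of side $r$, $(\zeta,v)\in X(P)$, and $f\in L^1(P;\Mat)$. There is $w\in SBV(P;\R^d)$ with zero trace such that $\nabla w=f$ and
\[
r^{-1}\|w\|_{L^1}+|Dw|(P)\le C\|f\|_{L^1},\qquad F^s(\zeta,v+w;P)\le F^s(\zeta,v;P)+C\|f\|_{L^1}.
\]
\end{lemma}

\begin{proof}
The set $S(\zeta,v)$ is $\sigma$-finite for $\HN$. Hence all but countably many of the hyperplanes parallel to a given one meet it in an $\HN$-null set. So step functions on disjoint cubes $P'\subset\subset P$ with $\HN(\partial P'\cap S(\zeta,v))=0$ are dense in $L^1(P)$. Approximating $f$ and then the successive remainders, we write $f=\sum_l\xi_l\one_{P_l}$, where the $P_l$ are cubes of this kind, with centres $x_l$, and $\sum_l|\xi_l||P_l|\le2\|f\|_{L^1}$.

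The series $w:=\sum_l\one_{P_l}\xi_l(x-x_l)$ converges absolutely in $BV$. Its sum is in $SBV$, has zero trace and gradient $f$, and satisfies the first estimate. Since $\HN(S(w)\cap S(\zeta,v))=0$, the second estimate follows from ($H_3$).
\end{proof}

Let $\Gamma_k$ and $\Gamma_k+y_k$, $k=1,\dots,N$, be the pairs of opposite faces of a cube $P$. We measure the failure of periodicity of $w\in BV(P;\R^d)$ by
\[
\pi(w;P):=\sum_{k=1}^N\int_{\Gamma_k}|w(x+y_k)-w(x)|\de\HN .
\]
This seminorm satisfies $\pi(w;P)\le\int_{\partial P}|w|$ and $\pi(Ax;P)\le C|A||P|$.

\begin{lemma}\label{tile}
Let $P,P'$ be cubes, $A\in\Mat$, and $v\in SBV(P;\R^d)$ with $F(i,v;P)<+\infty$. There are $v_\delta\in SBV(P';\R^d)$ with trace $Ax$ such that $\av{\nabla v_\delta}{P'}=\av{\nabla v}P$, $v_\delta\to Ax$ in $L^1$ as $\delta\to0$, and
\[
\limsup_{\delta\to0}\frac{F(i,v_\delta;P')}{|P'|}\le\frac{F(i,v;P)+C\pi(v-Ax;P)}{|P|}.
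\]
In particular,
\begin{equation}\label{per}
|P|\,H^i(A,\av{\nabla v}P)\le F(i,v;P)+C\pi(v-Ax;P).
\end{equation}
\end{lemma}

\begin{proof}
Extend $w:=v-Ax$ periodically with cell $P$. Let $U_\delta$ be the union of the closed cells of $w(\cdot/\delta)$ contained in $P'$, and set $\hat v_\delta:=Ax+\one_{U_\delta}\delta w(x/\delta)$. There are $(|P'|/|P|+o(1))\delta^{-N}$ such cells. By ($H_3$), each open cell carries the energy $\delta^NF(i,v;P)$, and the faces shared by two cells carry at most $C\delta^N\pi(w;P)$ per cell. The set $\partial U_\delta$ consists of $O(\delta^{1-N})$ faces, each with energy $O(\delta^N)$, and $|P'\setminus U_\delta|\to0$.

Thus $\hat v_\delta$ has the required properties, except that $f_\delta:=\av{\nabla v}P-\av{\nabla\hat v_\delta}{P'}$ only tends to zero. Add the function given by Lemma \ref{alb} for the constant $f_\delta$. By ($H_1$) and H\"older's inequality, the energy increases by $o(1)$. Taking $P'=Q$ gives \eqref{per}.
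\end{proof}

We shall use repeatedly that the dilation $(\zeta,v)\mapsto(\zeta,v)(\cdot/s)$ multiplies $F^\infty$, $F^s$, $\int\nabla v\de x$, and $\int|\nabla v|\de x$ by $s^{N-1}$.

\begin{lemma}\label{lemgamma}
Let $P=Q_\nu(0,r)$, $(\zeta,v)\in X(P)$, and $m:=\int_{\partial P}(|\zeta-\chi_{a,b,\nu}|+|v-v_{\lambda,\nu}|)$. Then
\begin{align*}
r^{N-1}\gamma(a,b,\lambda,B,\nu)&\le F^\infty(\zeta,v;P)+Cm+C\Big|\int_P\nabla v\de x-r^{N-1}B\Big|&&\text{if }p=1,\\
r^{N-1}\gamma(a,b,\lambda,0,\nu)&\le F^s(\zeta,v;P)+Cm+C\int_P|\nabla v|\de x&&\text{if }p>1.
\end{align*}
Moreover, $\gamma$ is a Borel function and $\gamma\le C(|a-b|+|\lambda|+|B|)$.
\end{lemma}

\begin{proof}
By dilation we may take $r=1$. For $s<1$, dilate $(\zeta,v)$ to $sQ_\nu$ and extend it to $Q_\nu$ by $(\chi_{a,b,\nu},v_{\lambda,\nu})$. By \eqref{basic}, the surface energy outside $sQ_\nu$ is at most $Cm+C(1+|\lambda|)(1-s^{N-1})$. Now use Lemma \ref{alb}: if $p=1$, with the constant $f$ that makes the mean gradient equal to $B$; if $p>1$, with $f$ equal to minus the gradient. The result is admissible in \eqref{gamma}, and $s\to1$ gives the two inequalities. The choice $(\zeta,v)=(\chi_{a,b,\nu},v_{\lambda,\nu})$ gives the bound on $\gamma$.

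Finally, regard the infimum in \eqref{gamma} as a function of $(\lambda,B,R)$, where $R\in O(N)$, the cube is $RQ$, and $\nu=Re_N$. If $(\lambda',B',R')\to(\lambda,B,R)$, then eventually $sRQ\subset\subset R'Q$. The same construction turns a competitor for $(\lambda,B,R)$ into one for $(\lambda',B',R')$, with an error that vanishes when we pass to the limit and then let $s\to1$. So this function is upper semicontinuous, and $\gamma$ is Borel.
\end{proof}

\begin{lemma}\label{lemK}
Let $p=1$. The function $K$ is positively one-homogeneous, subadditive, and Lipschitz. For every cube $P$, $(\zeta,v)\in X(P)$, and $i\in T$,
\begin{equation}\label{Kineq}
K\Big(\int_P\nabla v\de x\Big)\le F^\infty(\zeta,v;P)+C\int_{\partial P}(|\zeta-i|+|v|).
\end{equation}
Given $i$, $B$, and $x_0$, there are inclusions $(\zeta_n,v_n)$, equal to $(i,0)$ outside cubes $P_n=Q(x_0,r_n)$ with $r_n\to0$, such that
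\begin{equation}\label{conc}
\|v_n\|_{L^1}\to0,\qquad\int_{P_n}\nabla v_n\de x=B,\qquad\limsup_{n\to\infty}F(\zeta_n,v_n;\overline{P_n})\le K(B).
\end{equation}
\end{lemma}

\begin{proof}
Homogeneity follows by dilation, since $N\ge2$. Lemma \ref{alb} gives $K(B)\le C|B|$. Extending $(\zeta,v)$ by $(i,0)$ gives \eqref{Kineq}.

Let $(\zeta,v)$ be admissible in \eqref{K} and equal to $(j,0)$ outside a compact subset of $Q(0,R)$. Take $n^{N-1}$ copies of it, dilated by the factor $1/n$. They fit in disjoint cubes of side $R/n$ inside $P_n:=Q(x_0,r_n)$, where $r_n:=\lceil n^{1-1/N}\rceil R/n\to0$. Put $(j,0)$ in the rest of $P_n$ and $(i,0)$ outside $P_n$. The resulting inclusion satisfies $\int\nabla v_n\de x=B$, $\|v_n\|_{L^1}=\|v\|_{L^1}/n$, and
\[
F^\infty(\zeta_n,v_n;\R^N)\le F^\infty(\zeta,v;\R^N)+Cr_n^{N-1}.
\]
Since $N\geq 2$, \eqref{rec} and a diagonal argument give \eqref{conc}. The construction also shows that prescribing the outer label does not change the infimum in \eqref{K}. Placing two inclusions with the same outer label side by side proves subadditivity. Together with $K(B)\le C|B|$, this gives the Lipschitz property.
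\end{proof}

\begin{lemma}\label{lemH}
The function $H(i,\cdot,\cdot)$ is continuous, the limit in \eqref{H} exists, and
\begin{equation}\label{Hbound}
H(i,A,B)\le W^i(B)+C|A-B|,\qquad H^\infty(i,A,B)\le C(|A|+|B|).
\end{equation}
If $t_k\to+\infty$ and $(A_k,B_k)\to(A,B)$, with $B=0$ when $p>1$, then
\begin{equation}\label{Hliminf}
H^\infty(i,A,B)\le\liminf_{k\to\infty}t_k^{-1}H(i,t_kA_k,t_kB_k).
\end{equation}
\end{lemma}

\begin{proof}
Since $H(i,\cdot,\cdot)\le H^i$, the first bound is \eqref{per} with $v=Bx$. The second will follow from it once the limit is known to exist.

If $v$ is admissible for $H^i(A,B)$, apply \eqref{per} to $v+(B'-B)x$ and the matrix $A'$. For $p=1$ this shows that $H^i$, and hence $H(i,\cdot,\cdot)$, is Lipschitz. For $p>1$, using ($H_1$) and \eqref{basic}, it gives
\[
H^i(A',B')\le H^i(A,B)+C|A-A'|+C|B-B'|\big(1+H^i(A,B)+|B-B'|^{p-1}\big).
\]
So $H^i$ is continuous, and Lipschitz in $A$ uniformly in $B$.

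Let $h^i$ be defined by \eqref{Hi} with $F^\infty$ in place of $F$. It is positively one-homogeneous by ($H_3$). If $p=1$, so is $h(A,B):=\inf_{B'}\{h^i(A,B-B')+K(B')\}$, and \eqref{rec} gives
\[
h\le(1+\eta)H(i,\cdot,\cdot)+C_\eta,\qquad H(i,\cdot,\cdot)\le(1+\eta)h+C_\eta .
\]
Hence the limit exists and equals $h$, and \eqref{Hliminf} follows from the Lipschitz property.

If $p>1$, we remove the gradient of a competitor by Lemma \ref{alb} and use \eqref{basic}. This gives, for every $B'$ and $t>0$,
\[
t\,h^i(A,0)\le H^i(tA,B')+C\big(1+H^i(tA,B')\big)^{1/p}.
\]
On the other hand, $H^i(tA,0)\le W^i(0)+t\,h^i(A,0)$. Thus the limit exists and equals $h^i(A,0)$. Since $H^i$ is Lipschitz in $A$, \eqref{Hliminf} follows as well.
\end{proof}

The next two lemmas give the lower and the upper estimate for the density $H$ on a cube.

\begin{lemma}\label{split}
For every $\eta\in(0,1)$ there are $\eps\in(0,1)$ and $C_\eta>0$ with the following property. Let $P$ be a cube, let $(\zeta,v)\in X(P)$ have finite energy, and let $i\in T$, $A\in\Mat$. Let $v_0\in BV(P;\R^d)$ satisfy $|v_0|\le\eps/2$ and $\pi(v_0-Ax;P)=0$. Set $E:=\{\zeta\ne i\}\cup\{|v|>\eps\}$. Then
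\begin{equation}\label{key}
|P|\,H(i,A,B)\le(1+\eta)F(\zeta,v;P)+C_\eta|E|+C\int_{\partial P}(|\zeta-i|+|v-v_0|),
\end{equation}
where $B=\av{\nabla v}P$ if $p=1$, while for $p>1$ the matrix $B$ can be chosen so that
\[
|B-\av{\nabla v}P|\le\frac C{|P|}\int_E|\nabla v|\de x .
\]
\end{lemma}

\begin{proof}
Let $m\in\mathbb N$ and $\eps\in(0,1)$ be parameters to be fixed below. For $k=0,\dots,m-1$ set
\[
M_k:=2^k\eps,\qquad w_k:=\one_{\{\zeta=i\}}\phi_{M_k}(v),\qquad z_k:=v-w_k .
\]
These functions belong to $SBV(P;\R^d)$, and their jump sets lie in $S(\zeta,v)$ up to null sets. Put
\[
I_k:=F(i,w_k;P)+F^\infty(\zeta,z_k;P)\quad\text{if }p=1,\qquad I_k:=F(i,w_k;P)\quad\text{if }p>1 .
\]
We compare the integrands of $I_k$ with those of $F(\zeta,v;P)$.

\emph{Step 1: bulk terms.} On $\{\zeta=i,\ |v|\le M_k\}$ we have $\nabla w_k=\nabla v$ and $\nabla z_k=0$, so the integrands agree. The rest of $P$ is contained in $E$.

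On $\{\zeta\ne i\}\cup\{|v|\ge2M_k\}$ we have $\nabla w_k=0$ and $\nabla z_k=\nabla v$. There the integrand of $I_k$ is at most $(1+\eta/2)W^\zeta(\nabla v)+C_\eta$, by ($H_1$) and, if $p=1$, by \eqref{rec}.

On $\{\zeta=i,\ M_k<|v|<2M_k\}$ the integrand is at most $C(1+W^\zeta(\nabla v))$. These last sets are disjoint for different $k$.

\emph{Step 2: surface terms.} On $S(\zeta)$ we have $|[w_k]|\le C2^m\eps$. By ($H_3$), the lower bound in ($H_4$), and, if $p=1$, ($H_5$), the integrand of $I_k$ is at most $(1+C2^m\eps)g(\zeta^+,\zeta^-,[v],\nu)$.

At points of $S(v)\setminus S(\zeta)$ where $\tilde\zeta\ne i$ we have $[w_k]=0$ and $[z_k]=[v]$, so the integrand does not increase.

At points of $S(v)\setminus S(\zeta)$ where $\tilde\zeta=i$, choose the orientation so that $|v^-|\le|v^+|$. Set $\omega_k:=|[w_k]|$ if $|v^+|>M_k$, and $\omega_k:=0$ otherwise. In the second case $[w_k]=[v]$ and $[z_k]=0$. So in both cases, by ($H_3$) and ($H_5$), the integrand is at most $g(i,i,[v],\nu)+C\omega_k$. We claim that
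\begin{equation}\label{sum}
\sum_k\omega_k\le C|[v]|\le Cg(i,i,[v],\nu).
\end{equation}
For at most two indices $k$ does the interval $(M_k,2M_k)$ contain $|v^+|$ or $|v^-|$, and for these $\omega_k\le C|[v]|$. For any other index with $\omega_k\ne0$ we have $|v^-|\le M_k$ and $|v^+|\ge2M_k$, whence $\omega_k=|v^-|\le M_k\le|[v]|$. The sum of all the $M_k$ not exceeding $|[v]|$ is at most $2|[v]|$. This proves \eqref{sum}.

\emph{Step 3: conclusion.} By Steps 1 and 2,
\[
\frac1m\sum_{k=0}^{m-1}I_k\le\Big(1+\frac\eta2+\frac Cm+C2^m\eps\Big)F(\zeta,v;P)+C_\eta|E| .
\]
Choose $m$, and then $\eps$, so that the bracket is at most $1+\eta$. Pick $k$ for which $I_k$ does not exceed the average, and write $w:=w_k$, $z:=z_k$.

We have $|z|\le C|v|\one_E$ and $|\nabla z|\le C|\nabla v|\one_E$. Moreover, $|v|\le2|v-v_0|$ where $|v|>\eps$, and $|v|\le|v-v_0|+1$ everywhere. Therefore
\[
|z|+|w-v_0|\le C(|\zeta-i|+|v-v_0|)
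\]
a.e.\ in $P$, and hence also for the traces. Since $\pi(w-Ax;P)\le\int_{\partial P}|w-v_0|$, \eqref{per} gives
\[
|P|\,H^i(A,\av{\nabla w}P)\le F(i,w;P)+C\int_{\partial P}(|\zeta-i|+|v-v_0|).
\]
If $p>1$, this proves \eqref{key} with $B=\av{\nabla w}P$. If $p=1$, \eqref{Kineq} gives in addition
\[
|P|\,K(\av{\nabla z}P)\le F^\infty(\zeta,z;P)+C\int_{\partial P}(|\zeta-i|+|v-v_0|).
\]
We add the two inequalities and take $B'=\av{\nabla z}P$ in \eqref{H}.
\end{proof}

\begin{lemma}\label{block}
Let $P$ be a cube, $i\in T$, $B\in\Mat$, $\eta>0$, and let $\ell$ be an affine map with gradient $A$. There is $(\zeta,v)\in X(P)$ with trace $(i,\ell)$ such that $\av{\nabla v}P=B$ and
\[
\|\zeta-i\|_P+\|v-\ell\|_P\le\eta,\qquad F(\zeta,v;P)\le|P|\,H(i,A,B)+\eta .
\]
\end{lemma}

\begin{proof}
For $p>1$, apply Lemma \ref{tile} to an almost minimizer in \eqref{Hi} and add a constant.

For $p=1$, take $B'$ almost optimal in \eqref{H}. In the same way we obtain $w$ with trace $\ell$ such that $\av{\nabla w}P=B-B'$, $\|w-\ell\|_P<\eta$, and
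\[
F(i,w;P)+K(|P|B')<|P|\,H(i,A,B)+\eta .
\]
Let $(\zeta_n,v_n)$ be as in \eqref{conc}, for the label $i$, the matrix $|P|B'$, and the centre of $P$. The densities are Lipschitz, so for large $n$
\[
F(\zeta_n,w+v_n;P)\le F(i,w;P)+F(\zeta_n,v_n;\overline{P_n})+C|Dw|(\overline{P_n}).
\]
Since $N\ge2$, the measure $|Dw|$ has no atoms, and the last term tends to zero. Hence $(\zeta_n,w+v_n)$ has the required properties for large $n$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

In the first three subsections we fix $\chi\in BV(\Omega;T)$, $u\in BV(\Omega;\R^d)$, and $G\in\cM^p$, and prove part (i) of Theorem \ref{main}. In the last one we deduce part (ii).

\subsection{Localization}\label{sec:loc}
Let $\sigma:=\LN\res\Omega+|D\chi|+|Du|+|G|$, and write $\cJ(U):=\cJ(\chi,u,G;U)$. By Lemmas \ref{lemgamma}--\ref{lemH}, $\cJ$ is a finite measure and $\cJ\ll\sigma$. The measure $\sigma$ is the sum of four mutually singular parts, equivalent to $\LN$, $|D^cu|$, $\HN\res S(\chi,u)$, and $|\Gr|$, respectively.

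By the results of Section \ref{sec:prel}, $\sigma$-a.e.\ point $x_0$ is of one of the following four types. In each case $P_r:=Q_\nu(x_0,r)$, with $\nu=e_N$ unless specified, and the estimates refer to $r\to0$.
\begin{itemize}
\item[(a)] \emph{Bulk points.} Here $\tau(r):=r^N$, $A:=\nabla u(x_0)$, and $B:=G^a(x_0)$. The limits $i:=\tilde\chi(x_0)$ and $\tilde u(x_0)$ exist, and
\[|D\chi|(P_r)+|Du-A\LN|(P_r)=o(\tau(r)).\]
\item[(b)] \emph{Cantor points.} Here $A:=\frac{dD^cu}{d|D^cu|}(x_0)=\alpha\otimes\nu$, $\tau(r):=|D^cu|(P_r)$, and $B:=G^c(x_0)$. The limits $i:=\tilde\chi(x_0)$ and $\tilde u(x_0)$ exist, $\tau(r)=o(r^{N-1})$, and
\[r^N+|D\chi|(P_r)+\big|Du-A|D^cu|\big|(P_r)=o(\tau(r)).\]
\item[(c)] \emph{Interfacial points.} Here $\nu$ is the normal to $S(\chi,u)$, $\tau(r):=r^{N-1}$, and $(a,b,\lambda,B):=(\chi^+,\chi^-,[u],G^j)(x_0)$. With $\chi_0:=\chi_{a,b,\nu}(\cdot-x_0)$ and $u_0:=u^-(x_0)+v_{\lambda,\nu}(\cdot-x_0)$,
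\[\int_{P_r}(|\chi-\chi_0|+|u-u_0|)\de x=o(r^N).\]
\item[(d)] \emph{Residual points}, which occur only if $p=1$. Here $\tau(r):=|\Gr|(P_r)$, $B:=\frac{d\Gr}{d|\Gr|}(x_0)$, and
\[r^N+|D\chi|(P_r)+|Du|(P_r)=o(\tau(r)).\]
\end{itemize}
Let $j(x_0)$ be $H(i,A,B)$, $H^\infty(i,A,B)$, $\gamma(a,b,\lambda,B,\nu)$, or $K(B)$, according to the type. We may also require that
\begin{equation}\label{dens}
\frac{\cJ(P_r)}{\tau(r)}\to j(x_0),\qquad\frac{G(P_r)}{\tau(r)}\to B,\qquad\lim_{r\to0}\frac{\sigma(P_r)}{\tau(r)}\in(0,+\infty).
\end{equation}

We record three consequences. At bulk and Cantor points $\chi_{P_r}=i$ for small $r$, so \eqref{poinchi} gives
\begin{equation}\label{chii}
\|\chi-i\|_{P_r}=o(\tau(r)).
\end{equation}
At bulk points, \eqref{poin} gives
\begin{equation}\label{aff}
\|u-\ell_r\|_{P_r}=o(\tau(r)),\qquad\text{where }\ell_r(x):=\av u{P_r}+A(x-x_0).
\end{equation}
At interfacial points, Fubini's theorem provides radii $r_k\to0$, outside any prescribed null set, such that
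\begin{equation}\label{jumpr}
\|\chi-\chi_0\|_{P_{r_k}}+\|u-u_0\|_{P_{r_k}}=o(\tau(r_k)).
\end{equation}

\subsection{Lower bound}
Let $(\chi_n,u_n)$ be admissible in \eqref{relax}, with finite lower limit $L$ of the energies. Passing to a subsequence, we assume that the energies converge to $L$, that $F(\chi_n,u_n;\cdot)$ converges weakly$^*$ to a measure $\mu$ on $\Omega$, and that
\[
\sum_n\int_\Omega(|\chi_n-\chi|+|u_n-u|)\de x<+\infty .
\]
Then $\mu(\Omega)\le L$. By Theorem \ref{bes}, the limit $\mu_0:=\lim_{r\to0}\mu(P_r)/\tau(r)$ exists and is finite at $\sigma$-a.e.\ $x_0$. It suffices to show that $\mu_0\ge j(x_0)$ at such points, for then $\mu\ge\cJ$.

Fix $x_0$. Call $r$ \emph{regular} if $P_r\subset\subset\Omega$, $(\mu+\sigma)(\partial P_r)=0$, and $\|\chi_n-\chi\|_{P_r}+\|u_n-u\|_{P_r}\to0$. Almost every small $r$ is regular, by Fubini's theorem. For regular $r$,
\begin{equation}\label{reg}
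F(\chi_n,u_n;P_r)\to\mu(P_r),\qquad\int_{P_r}\nabla u_n\de x\to G(P_r).
\end{equation}
The second limit holds because, by \eqref{basic}, any weak$^*$ limit of $|\nabla u_n|\LN$ is bounded by $C(\LN+\mu)$, and so does not charge $\partial P_r$.

\subsubsection{Bulk and Cantor points}
Subtracting a constant, we assume $\tilde u(x_0)=0$. We claim that there are regular radii $r_k\to0$, functions $v_k\in BV(P_{r_k};\R^d)$, and matrices $A_k\to A$ such that, with $\tau_k:=\tau(r_k)$ and $t_k:=\tau_k/r_k^N$,
\begin{equation}\label{claim}
\|v_k\|_{L^\infty}\to0,\qquad\pi(v_k-t_kA_kx;P_{r_k})=0,\qquad\int_{\partial P_{r_k}}|u-v_k|=o(\tau_k).
\end{equation}
At a bulk point $t_k=1$, and by \eqref{aff} we can take $v_k=\ell_{r_k}$ and $A_k=A$.

At a Cantor point $\tau(r)/r^N\to+\infty$. Hence there are $s_k\to0$ with $\tau(2s_k)\le2^N\tau(s_k)$, since otherwise $\tau(r)/r^N$ would be bounded along a dyadic sequence. Let $v_k(x)$ be the mean of $u$ over the section of $P_{2s_k}$ through $x$ orthogonal to $\nu$. It is a $BV$ function of the single variable $x\cdot\nu$. Its oscillation is at most $(2s_k)^{1-N}|Du|(P_{2s_k})\to0$, and its mean tends to $\tilde u(x_0)=0$. So $\|v_k\|_{L^\infty}\to0$.

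The matrix $A$ vanishes on $\nu^\perp$. The Poincar\'e inequality on the sections therefore gives
\[
\int_{P_{2s_k}}|u-v_k|\de x\le Cs_k\big|Du-A|D^cu|\big|(P_{2s_k})=o(s_k\tau(s_k)).
\]
By Fubini's theorem, the last condition in \eqref{claim} holds for some regular $r_k\in(s_k,2s_k)$. Set $A_k:=Dv_k(P_{r_k})/\tau_k$. The second condition holds because $v_k$ depends only on $x\cdot\nu$. The Gauss--Green formula gives $|Dv_k(P_{r_k})-Du(P_{r_k})|=o(\tau_k)$, so $A_k\to A$. The claim is proved.

Fix $\eta\in(0,1)$, and let $\eps$ be given by Lemma \ref{split}. By \eqref{dens}, \eqref{chii}, \eqref{reg}, and \eqref{claim}, we can choose $n=n(k)$ so large that
\begin{gather*}
F(\chi_n,u_n;P_{r_k})=(\mu_0+o(1))\tau_k,\qquad\int_{P_{r_k}}\nabla u_n\de x=(B+o(1))\tau_k,\\
\int_{\partial P_{r_k}}(|\chi_n-i|+|u_n-v_k|)=o(\tau_k),\qquad\int_{P_{r_k}}(|\chi_n-i|+|u_n|)\de x=o(r_k^N).
\end{gather*}
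For large $k$, apply Lemma \ref{split} on $P_{r_k}$ to $(\chi_n,u_n)$, with $v_0=v_k$ and the matrix $t_kA_k$. The exceptional set satisfies $|E|=o(r_k^N)=o(\tau_k)$. If $p>1$, H\"older's inequality and \eqref{basic} give
\[
\int_E|\nabla u_n|\de x\le|E|^{1-1/p}\,O(\tau_k^{1/p})=o(\tau_k).
\]
So, for every $p\geq1$, the matrix provided by the lemma has the form $t_kB_k$ with $B_k\to B$. Dividing \eqref{key} by $\tau_k$, we find
\[
t_k^{-1}H(i,t_kA_k,t_kB_k)\le(1+\eta)\mu_0+o(1).
\]
Let $k\to\infty$, using the continuity of $H$ at bulk points and \eqref{Hliminf} at Cantor points. Then let $\eta\to0$. We obtain $j(x_0)\le\mu_0$.

\subsubsection{Interfacial points}
Take regular radii $r=r_k$ satisfying \eqref{jumpr}. After a translation, apply Lemma \ref{lemgamma} to $(\chi_n,u_n-u^-(x_0))$ on $P_r$, and let $n\to\infty$. If $p=1$, then \eqref{rec}, \eqref{dens}, and \eqref{reg} give, for every $\eta>0$,
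\[
r^{N-1}j(x_0)\le(1+\eta)\mu(P_r)+C_\eta r^N+o(r^{N-1}).
\]
If $p>1$, the same inequality holds, because
\[
\limsup_{n\to\infty}\int_{P_r}|\nabla u_n|\de x\le Cr^{N(1-1/p)}\big(r^N+\mu(P_r)\big)^{1/p}=O(r^{N-1/p})=o(r^{N-1}).
\]
Dividing by $r^{N-1}$ and letting $k\to\infty$ and then $\eta\to0$, we get $j(x_0)\le\mu_0$.

\subsubsection{Residual points}
For regular $r$, apply \eqref{Kineq} to $(\chi_n,u_n-\av u{P_r})$ with the label $\chi_{P_r}$, and let $n\to\infty$. By \eqref{poin}, \eqref{poinchi}, \eqref{rec}, and \eqref{reg},
\[
K(G(P_r))\le(1+\eta)\mu(P_r)+C_\eta r^N+C(|D\chi|+|Du|)(P_r).
\]
Dividing by $\tau(r)$ and letting $r\to0$ and then $\eta\to0$, we get $K(B)\le\mu_0$. This completes the proof that $\cF(\chi,u,G)\ge\cJ(\Omega)$.

\subsection{Upper bound}
For a cube $P\subset\subset\Omega$ and $(\zeta,v)\in X(P)$, set
\[
\rho(\zeta,v;P):=\|\zeta-\chi\|_P+\|v-u\|_P+\Big|\int_P\nabla v\de x-G(P)\Big| .
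\]
Fix $\eta\in(0,1)$. Call $P$ \emph{good} if its diameter is less than $\eta$, $\sigma(\partial P)=0$, and some $(\zeta,v)\in X(P)$ satisfies
\begin{equation}\label{good}
\rho(\zeta,v;P)\le\eta\,\sigma(P),\qquad F(\zeta,v;P)\le\cJ(P)+\eta\,\sigma(P).
\end{equation}
We first show that every point $x_0$ as in Subsection \ref{sec:loc} is the centre of arbitrarily small good cubes. We only consider radii with $\sigma(\partial P_r)=0$. By \eqref{dens}, it suffices to find, for every $\kappa>0$ and along a sequence $r\to0$, pairs such that
\begin{equation}\label{goal}
\rho(\zeta,v;P_r)=o(\tau(r)),\qquad F(\zeta,v;P_r)\le(j(x_0)+\kappa+o(1))\tau(r).
\end{equation}

\subsubsection{Bulk and Cantor points}
At a bulk point, use Lemma \ref{block} on $P_r$ with the data $i$, $\ell_r$, $B$, and the tolerance $r^{N+1}$. Then \eqref{goal} follows from \eqref{dens}, \eqref{chii}, and \eqref{aff}.

At a Cantor point, let $u_\delta$ and $\theta_\delta\geq0$ be the mollifications of $u$ and $|D^cu|$. Since $\sigma(\partial P_r)=0$, the functions $u_\delta$ converge to $u$ strictly in $BV(P_r;\R^d)$, and so their traces converge. Moreover, $\int_{P_r}\theta_\delta\de x\to\tau(r)$ and
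\[
\limsup_{\delta\to0}\int_{P_r}|\nabla u_\delta-\theta_\delta A|\de x\le\big|Du-A|D^cu|\big|(P_r)=o(\tau(r)).
\]
Subdivide $P_r$ into finitely many congruent cubes $P^l$. Set $t_l:=\av{\theta_\delta}{P^l}$, and let $\ell^l$ be the affine map with gradient $t_lA$ that has the same mean as $u_\delta$ on $P^l$. For each $r$ choose $\delta$ small, and then the subdivision fine. Using \eqref{poin} and the continuity of $\theta_\delta$, we achieve
\begin{gather*}
\|u-u_\delta\|_{P_r}=o(\tau(r)),\qquad\sum_lt_l|P^l|=(1+o(1))\tau(r),\\
\sum_l\|u_\delta-\ell^l\|_{P^l}\le C\sum_l\int_{P^l}|\nabla u_\delta-t_lA|\de x=o(\tau(r)).
\end{gather*}
Define $(\zeta,v)$ on each $P^l$ by Lemma \ref{block}, with the data $i$, $\ell^l$, $t_lB$, and with tolerances whose sum is $o(\tau(r))$. These estimates, \eqref{dens}, and \eqref{chii} give $\rho(\zeta,v;P_r)=o(\tau(r))$.

The jumps across the faces of the subdivision cost at most $C\sum_l\|u_\delta-\ell^l\|_{P^l}$. By Lemma \ref{lemH}, there is a constant $C_\kappa$, depending also on $x_0$, such that $H(i,tA,tB)\le t(j(x_0)+\kappa)+C_\kappa$ for all $t\ge0$. Hence
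\[
F(\zeta,v;P_r)\le(j(x_0)+\kappa)\sum_lt_l|P^l|+C_\kappa r^N+o(\tau(r)),
\]
which gives \eqref{goal}.

\subsubsection{Interfacial points}
Let $(\hat\zeta,\hat v)$ be admissible in \eqref{gamma}, with $F^\infty(\hat\zeta,\hat v;Q_\nu)\le j(x_0)+\kappa$. For radii as in \eqref{jumpr}, set
\[
\zeta(x):=\hat\zeta\Big(\frac{x-x_0}r\Big),\qquad v(x):=u^-(x_0)+\hat v\Big(\frac{x-x_0}r\Big).
\]
This pair has trace $(\chi_0,u_0)$, its $L^1$ distance from $(\chi_0,u_0)$ is $O(r^N)$, and $\int_{P_r}\nabla v\de x=r^{N-1}B$. So $\rho(\zeta,v;P_r)=o(r^{N-1})$. Furthermore,
\[
r^{1-N}F(\zeta,v;P_r)=\int_{Q_\nu}rW^{\hat\zeta}(r^{-1}\nabla\hat v)\de x+F^s(\hat\zeta,\hat v;Q_\nu)\to F^\infty(\hat\zeta,\hat v;Q_\nu)
\]
by dominated convergence; recall that $\nabla\hat v=0$ if $p>1$. This proves \eqref{goal}.

\subsubsection{Residual points}
Use Lemma \ref{block} with the label $\chi_{P_r}$, the constant map $\av u{P_r}$, the matrix $G(P_r)/r^N$, and the tolerance $r^N$. By \eqref{poin} and \eqref{poinchi}, $\rho(\zeta,v;P_r)=o(\tau(r))$. Since $H(i,0,B')\le W^i(0)+K(B')$ for all $i$ and $B'$, the energy is at most
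\[
Cr^N+K(G(P_r))=(K(B)+o(1))\tau(r).
\]
Thus \eqref{goal} holds in this case too.

\subsubsection{Gluing}
By Theorem \ref{bes}(iii), there are good cubes $P_k$ with disjoint closures such that $\sigma(\Omega\setminus\bigcup_kP_k)=0$. Choose $k_0$ with $\sum_{k>k_0}\sigma(P_k)\le\eta$. For $k\le k_0$ let $(\zeta_k,v_k)$ be as in \eqref{good}. For $k>k_0$ take the constant pair $(\zeta_k,v_k):=(\chi_{P_k},\av u{P_k})$; by \eqref{poin} and \eqref{poinchi}, both $\rho$ and $F$ are then at most $C\sigma(P_k)$. Therefore
\begin{equation}\label{sums}
\sum_k\rho(\zeta_k,v_k;P_k)\le C'\eta,\qquad\sum_kF(\zeta_k,v_k;P_k)\le\cJ(\Omega)+C'\eta,
\end{equation}
where $C':=C+\sigma(\Omega)$.

Let $(\zeta^\eta,v^\eta):=(\zeta_k,v_k)$ on $P_k$. The series $v^\eta=u+\sum_k\one_{P_k}(v_k-u)$ converges absolutely in $BV(\Omega;\R^d)$, because only finitely many $v_k$ are nonconstant. The measure $Du$ is concentrated on $\bigcup_kP_k$. Denoting by $n_k$ the inner normal of $P_k$, we get
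\[
Dv^\eta=\sum_k\Big(Dv_k\res P_k+(v_k-u)\otimes n_k\,\HN\res\partial P_k\Big).
\]
In particular $v^\eta\in SBV(\Omega;\R^d)$. The same argument applies to each $\one_{\{\zeta^\eta=i\}}$. Summing over $i$, we find that $\zeta^\eta\in BV(\Omega;T)$ and
\[
(|D\zeta^\eta|+|Dv^\eta|)\Big(\Omega\setminus\bigcup_kP_k\Big)\le\sum_k\rho(\zeta_k,v_k;P_k).
\]
By \eqref{basic} and \eqref{sums}, $F(\zeta^\eta,v^\eta;\Omega)\le\cJ(\Omega)+CC'\eta$. In particular, $\nabla v^\eta$ is bounded in $L^p$.

By \eqref{sums} again, $\int_\Omega(|\zeta^\eta-\chi|+|v^\eta-u|)\de x\to0$ as $\eta\to0$. For $\varphi\in C^1_c(\R^N)$,
\[
\Big|\int_\Omega\varphi\nabla v^\eta\de x-\int_\Omega\varphi\de G\Big|\le\eta\|\nabla\varphi\|_{L^\infty}\big(\|\nabla v^\eta\|_{L^1}+|G|(\Omega)\big)+C'\eta\|\varphi\|_{L^\infty}\to0 .
\]
Hence $(\zeta^\eta,v^\eta,\nabla v^\eta)\to(\chi,u,G)$, and $\cF(\chi,u,G)\le\cJ(\Omega)$. Part (i) is proved.

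\subsection{Completion of the proof of Theorem \ref{main}}
Assume ($H_6$). Truncating the approximating sequences could raise their interfacial energy and change the limit of their gradients. We use instead a perturbation estimate that follows from part (i).

\emph{Step 1.} We claim that
\begin{equation}\label{layer}
\gamma(a,b,\lambda+\lambda',B,\nu)\le g(a,b,\lambda,\nu)+C\vartheta(|\lambda'|)+C|B| .
\end{equation}
If $|\lambda'|\le1$, apply Lemma \ref{lemgamma} on $Q_\nu$ to the pair $(\chi_{a,b,\nu},v_{\lambda,\nu})$. If $|\lambda'|>1$, choose a label $a'\ne a$, and apply it to the pair that equals
\[
(b,0),\qquad(a,\lambda),\qquad(a',\lambda+\lambda'),\qquad(a,\lambda+\lambda')
\]
for $x\cdot\nu$ in $(-\frac12,0)$, $(0,\delta)$, $(\delta,2\delta)$, $(2\delta,\frac12)$, respectively. Its surface energy is
\[
g(a,b,\lambda,\nu)+g(a',a,\lambda',\nu)+g(a,a',0,\nu)\le g(a,b,\lambda,\nu)+C\vartheta(|\lambda'|),
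\]
and the boundary term vanishes as $\delta\to0$. This proves \eqref{layer}.

\emph{Step 2.} For all $u\in L^1(\Omega;\R^d)$ and $z\in BV(\Omega;\R^d)$ we have
\begin{equation}\label{pert}
\cF(\chi,u+z,G)\le\cF(\chi,u,G)+CV(z).
\end{equation}
Indeed, let $(\chi_n,u_n)$ be admissible for $(\chi,u,G)$, with finite energies. By part (i), \eqref{Hbound}, and \eqref{layer},
\[
\cF(\chi_n,u_n+z,\nabla u_n)=\cJ(\chi_n,u_n+z,\nabla u_n)\le F(\chi_n,u_n;\Omega)+CV(z).
\]
Now \eqref{pert} follows from the lower semicontinuity of $\cF$ (Remark \ref{rem:basic}).

\emph{Step 3.} Let $u\in GBV_\vartheta$ and $u^k:=\phi_k(u)$, $k\in\mathbb N$. Then $u^k\in BV(\Omega;\R^d)$ and $u^k\to u$ in $L^1$. Let $Z_k$ be the set of points at which $u^\pm$ exist, are finite, and satisfy $\max\{|u^+|,|u^-|\}>k$. These sets decrease to the empty set. By \eqref{chain} and the concavity of $\vartheta$, we have $V(u^k;\cdot)\le CV(u;\cdot)$. Moreover, $u^k$ and $u$ have the same gradient, jumps, and Cantor part on $\Omega\setminus Z_k$.

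Hence $V(u^k-u^l)\le CV(u;Z_k)$ for $l\ge k$. Lower semicontinuity and \eqref{pert} give
\[
\cF(\chi,u^k,G)\le\liminf_{l\to\infty}\cF(\chi,u+u^k-u^l,G)\le\cF(\chi,u,G)+CV(u;Z_k).
\]
Using lower semicontinuity once more, and then part (i), we obtain
\[
\cF(\chi,u,G)=\lim_{k\to\infty}\cF(\chi,u^k,G)=\lim_{k\to\infty}\cJ(\chi,u^k,G).
\]
The measures $\cJ(\chi,u^k,G;\cdot)$ and $\cJ(\chi,u,G;\cdot)$ agree on $\Omega\setminus Z_k$. By \eqref{Hbound}, Lemma \ref{lemK}, and \eqref{layer} with $\lambda=0$, both are bounded by the finite measure
\[
C\big((1+|G^a|^p)\LN+|G|+|D\chi|+V(u;\cdot)\big).
\]
Since $Z_k$ decreases to the empty set, $\cF(\chi,u,G)=\cJ(\chi,u,G)<+\infty$.

\emph{Step 4.} Conversely, let $u\in L^1(\Omega;\R^d)$ with $\cF(\chi,u,G)<+\infty$. By ($H_1$), ($H_3$), and ($H_6$), there is an admissible sequence with $V_0:=\sup_nV(u_n)<+\infty$. Let $w_n$ and $w$ be corresponding components of $u_n$ and $u$, and let $M\ge1$. Then $V(w_n^{(M)})\le V_0$ and $|Dw_n^{(M)}|(\Omega)\le2MV_0$. By lower semicontinuity, $w^{(M)}\in BV(\Omega)$ and $V(w^{(M)})\le V_0$.

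Since $\vartheta(t)\ge\min\{t,1\}$, it follows that $u\in GBV_\star(\Omega;\R^d)$. Letting $M\to\infty$, Fatou's lemma gives $\int_{S(w)}\vartheta(|[w]|)\de\HN\le V_0$. As $\vartheta$ is nondecreasing and subadditive, $V(u)<+\infty$. Thus $u\in GBV_\vartheta$, and the proof is complete.\qed

\section{Examples}\label{sec:ex}

Under a natural condition, $K$ is given by a one-component problem. The fictitious material in this problem combines the cheapest bulk response with the cheapest crack or interface.

\begin{proposition}\label{propK}
Let $p=1$. Assume that $g^\infty(a,b,\lambda,\nu):=\lim_{t\to+\infty}g(a,b,t\lambda,\nu)/t$ exists and that $g\ge g^\infty$; this holds if $g$ is subadditive in $\lambda$. Set $W_*:=\inf_iW^{i,\infty}$ and $g_*:=\inf_{a,b}g^\infty(a,b,\cdot,\cdot)$. Then $K(B)$ is the infimum of
\[
F_*(v):=\int_{\R^N}W_*(\nabla v)\de x+\int_{S(v)}g_*([v],\nu)\de\HN
\]
over all compactly supported $v\in SBV(\R^N;\R^d)$ with $\int\nabla v\de x=B$.
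\end{proposition}

\begin{proof}
One inequality follows from $F^\infty(\zeta,v;\R^N)\ge F_*(v)$. For the other, fix $v$ and $\eta>0$. By rectifiability and inner regularity, there are finitely many disjoint compact sets $\Gamma_l\subset S(v)$, each contained in a Lipschitz graph oriented upwards, and labels $a_l,b_l$, such that $|D^sv|(\R^N\setminus\bigcup_l\Gamma_l)<\eta$ and
\[
g^\infty(a_l,b_l,[v],\nu)\le g_*([v],\nu)+\eta|[v]|\quad\text{on }\Gamma_l .
\]
Approximate in measure an almost optimal measurable choice of the label. This gives $\zeta$, constant on finitely many cubes and on the complement of their union, with $\int W^{\zeta,\infty}(\nabla v)\de x\le\int W_*(\nabla v)\de x+\eta$.

Take disjoint neighbourhoods $U_l$ of the $\Gamma_l$, each a finite union of balls, with $\sum_l\int_{U_l}|\nabla v|\de x<\eta$. In $U_l$, redefine $\zeta$ as $a_l$ above the graph and $b_l$ below it. Then $(\zeta,tv)$ is an inclusion for all $t>0$. By the homogeneity of $K$ and dominated convergence,
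\begin{align*}
K(B)&\le\lim_{t\to+\infty}\frac{F^\infty(\zeta,tv;\R^N)}t\\
&=\int_{\R^N}W^{\zeta,\infty}(\nabla v)\de x+\int_{S(v)}g^\infty(\zeta^+,\zeta^-,[v],\nu)\de\HN\\
&\le F_*(v)+C\eta\big(1+|Dv|(\R^N)\big).
\end{align*}
We conclude by letting $\eta\to0$.
\end{proof}

\begin{example}[The components interact in the bulk when $p=1$]\label{ex1}
Let $N\ge2$, $d=1$, and $T=\{0,1\}$. Take
\[
W^i(\xi)=\alpha_i|\xi|,\qquad g(a,b,\lambda,\nu)=|a-b|+\beta|\lambda|,\qquad 0<\alpha_0<\alpha_1,\quad\beta>0 .
\]
Then $H^i(A,B)=\alpha_i|B|+\beta|A-B|$. The lower bound holds because every competitor satisfies $D^sv(Q)=A-B$. For the upper bound, write $A-B=\lambda\otimes\nu$ and use \eqref{per} on $Q_\nu$ with $v=Bx+v_{\lambda,\nu}$.

In the same way $K(B)\ge(\alpha_0+\beta)|B|$, and equality holds because $K(B)\le H^0(0,B)$. Consequently,
\[
H(1,A,A)=\inf_{B'}\big\{\alpha_1|A-B'|+(\alpha_0+2\beta)|B'|\big\}=\min\{\alpha_1,\alpha_0+2\beta\}\,|A| .
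\]
If $\alpha_1>\alpha_0+2\beta$ and $A\ne0$, then $\cF(1,Ax,A)<|\Omega|\,H^1(A,A)$. So the formula of \cite{MMZ} does not extend to $p=1$, even for an energy that controls the total variation of the deformation.
\end{example}

\begin{example}[Hypothesis $(H_6)$ cannot be dropped]\label{ex2}
Let $N=d=2$, $\Omega=(-1,1)^2$, $T=\{0,1\}$, and $p\ge1$. Consider interfaces that slide without friction:
\[
W^i(\xi)=|\xi|^p,\qquad g(i,i,\lambda,\nu)=|\lambda|,\qquad g(a,b,\lambda,\nu)=1+|\lambda\cdot\nu|\quad\text{for }a\ne b .
\]
Hypotheses ($H_1$)--($H_5$) hold. A thin layer of component $1$ and Lemma \ref{lemgamma} give $\gamma(0,0,\lambda,0,\nu)\le2+|\lambda\cdot\nu|$.

Cut each trapezoid $\{2^{-k-1}<x_1<2^{-k},\ 0<x_2<x_1\}$, $k\ge0$, along a diagonal. Let $\psi$ be affine on each triangle, with value $0$ at the vertices on $\{x_2=0\}$ and $1$ at those on $\{x_2=x_1\}$. Set $u:=(\partial_2\psi,-\partial_1\psi)$ on the triangles and $u:=0$ elsewhere. Then $u$ is piecewise constant, $|u|\le C2^k$ on the $k$-th trapezoid, and $\mathcal H^1(S(u))<+\infty$. So $u\in L^1\cap GBV_\star$. Since $\psi$ is continuous in the sector and constant on each of its two sides, $[u]\cdot\nu=0$ on $S(u)$. Hence
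\[
\cJ(0,tu,0)\le2\mathcal H^1(S(u))\qquad\text{for all }t>0 .
\]

The functions $u_k:=u\one_{\{x_1>2^{-k}\}}$ belong to $SBV$ and converge to $u$ in $L^1$. The divergence of $u_k$ is the uniform probability measure on the segment $\{2^{-k}\}\times(0,2^{-k})$. It follows that $\operatorname{div}u=\delta_0$. By Theorem \ref{main}(i) and lower semicontinuity, $\cF(0,tu,0)\le C+t$.

On the other hand, $|\operatorname{div}v|(\Omega)\le C(1+F(\zeta,v;\Omega))$ for all $(\zeta,v)\in X(\Omega)$. Passing to the limit along admissible sequences, we get $t\le C(1+\cF(0,tu,0))$. Thus, for large $t$,
\[
\cJ(0,tu,0)<\cF(0,tu,0)<+\infty .
\]
The relaxed energy detects the cavity that opens at the origin, which none of the terms in \eqref{J} can see.
\end{example}

\begin{thebibliography}{99}

\bibitem{Al1} G. Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. 100 (1991), 110--118.

\bibitem{Al2} G. Alberti, \emph{Rank one property for derivatives of functions with bounded variation}, Proc. Roy. Soc. Edinburgh Sect. A 123 (1993), 239--274.

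\bibitem{AB} L. Ambrosio and G. Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. Partial Differential Equations 1 (1993), 55--69.

\bibitem{ADM} L. Ambrosio and G. Dal Maso, \emph{On the relaxation in $BV(\Omega;\mathbb R^m)$ of quasi-convex integrals}, J. Funct. Anal. 109 (1992), 76--97.

\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BMZ1} A. C. Barroso, J. Matias, and E. Zappale, \emph{Relaxation for an optimal design problem in $BD(\Omega)$}, arXiv:2111.06287.

\bibitem{BMZ2} A. C. Barroso, J. Matias, and E. Zappale, \emph{A global method for relaxation for multi-levelled structured deformations}, arXiv:2309.09307.

\bibitem{BBB} G. Bouchitt\'e, A. Braides, and G. Buttazzo, \emph{Relaxation results for some free discontinuity problems}, J. Reine Angew. Math. 458 (1995), 1--18.

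\bibitem{BFM} G. Bouchitt\'e, I. Fonseca, and L. Mascarenhas, \emph{A global method for relaxation}, Arch. Rational Mech. Anal. 145 (1998), 51--98.

\bibitem{CZ} G. Carita and E. Zappale, \emph{Relaxation for an optimal design problem with linear growth and perimeter penalization}, arXiv:1309.2218.

\bibitem{CF} R. Choksi and I. Fonseca, \emph{Bulk and interfacial energy densities for structured deformations of continua}, Arch. Rational Mech. Anal. 138 (1997), 37--103.

\bibitem{DT} G. Dal Maso and R. Toader, \emph{A new space of generalised functions with bounded variation motivated by fracture mechanics}, NoDEA Nonlinear Differential Equations Appl. 29 (2022), Paper No. 63.

\bibitem{DZ} L. D'Elia and E. Zappale, \emph{Towards a unified treatment of structured deformations theories}, arXiv:2611.30539.

\bibitem{DO} G. Del Piero and D. R. Owen, \emph{Structured deformations of continua}, Arch. Rational Mech. Anal. 124 (1993), 99--155.

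\bibitem{D} D. Donati, \emph{A new space of generalised vector-valued functions of bounded variation}, arXiv:2310.11538.

\bibitem{DF} D. Donati and M. Friedrich, \emph{Structured deformations for energies with general surface terms}, arXiv:2606.10556.

\bibitem{FL} I. Fonseca and G. Leoni, \emph{Modern Methods in the Calculus of Variations: $L^p$ Spaces}, Springer, 2007.

\bibitem{FM} I. Fonseca and S. M\"uller, \emph{Relaxation of quasiconvex functionals in $BV(\Omega,\mathbb R^p)$ for integrands $f(x,u,\nabla u)$}, Arch. Rational Mech. Anal. 123 (1993), 1--49.

\bibitem{FMZ} M. Friedrich, J. Matias, and E. Zappale, \emph{Structured deformations in linearized elasticity}, arXiv:2601.11333.

\bibitem{KS} R. V. Kohn and G. Strang, \emph{Optimal design and relaxation of variational problems, I}, Comm. Pure Appl. Math. 39 (1986), 113--137.

\bibitem{KKMZ} S. Kr\"omer, M. Kru\v z\'ik, M. Morandotti, and E. Zappale, \emph{Measure structured deformations}, arXiv:2402.14790.

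\bibitem{KKZ} S. Kr\"omer, M. Kru\v z\'ik, and E. Zappale, \emph{Relaxation of functionals with linear growth: interactions of emerging measures and free discontinuities}, arXiv:2107.12687.

\bibitem{MMZ} J. Matias, M. Morandotti, and E. Zappale, \emph{Optimal design of fractured media with prescribed macroscopic strain}, J. Math. Anal. Appl. 449 (2017), 1094--1132; arXiv:1607.08728.

\end{thebibliography}

\end{document}
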